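# A Short Proof That the Blurring Process Halts

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The blurring process repeatedly replaces each data point by a weighted mean of its neighbors. Cheng's termination theorem says that it reaches a fixed point in finitely many iterations when distinct points stay a fixed distance apart and the nonzero values of the kernel are bounded away from zero. This paper proves the theorem from the variance identity and one decreasing sum. Close points may be merged, and the weights may be fixed or re-evaluated, provided that the relative weights stay bounded away from zero. The resulting bound on the number of iterations is free of the dimension but exponential in general. Short proofs of Cheng's theorems on broad kernels and on shadows of piecewise smooth kernels are included.**

*Index Terms*—**Mean shift, blurring process, finite termination, potential function, cluster analysis.**

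## I. Introduction

Let $S$ be a finite subset of the Euclidean space $X=R^n$, with positive weights $w(s)$, and let $K$ be a kernel. The *sample mean* at $x$ is

$$m(x)=\frac{\sum_{t\in S}K(t-x)w(t)\,t}{\sum_{t\in S}K(t-x)w(t)}. \tag{1}$$

Moving every $s\in S$ to $m(s)$ at once, again and again, is the *blurring process*. It was introduced by Fukunaga and Hostetler [1] and analyzed in this generality by Cheng [2].

Our subject is the principal convergence result of [2], its Theorem 4. If distinct data points cannot come arbitrarily close, and $K$ is either zero or bounded away from zero, then the process halts. The proof in [2] uses a lemma on spherical caps, a lemma on the radius of the data, and an induction that removes the outermost points. Chen [3] pointed out a gap in the removal step, and proved convergence for fixed weights by peeling the vertices from a sequence of limiting convex hulls.

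Two other routes are known. The first goes through the convergence of averaging with mutual interactions, due to Moreau [4] and Lorenz [5]. Hendrickx and Tsitsiklis [6] and Chazelle [7] analyze such systems by sorting each coordinate and attaching geometric weights to the ranks. The second route shows that a pairwise energy is monotone, and then bounds the motion in one iteration from below [8], [9], [10]. This energy is tied to fixed weights. Both routes prove more than termination in their own settings.

The proof in this paper consists of two inequalities. The first says that every point having a neighbor lands well inside the smallest origin-centered ball containing all such points. The second says that a sum of exponentials of the squared norms then falls by at least one. It needs no projection, sorting, limit, or induction on the data set, and it quotes no convergence theorem.

The ingredients have precedents. Attention to the outermost point is Cheng's idea, and it is restricted to points having a neighbor in [9]. The variance identity is a standard tool for averaging processes [11]. Our sum is a numerical form of the multiset ordering of Dershowitz and Manna [12]. We have not found this combination in the literature.

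Section II defines the process. Section III contains the whole proof of the termination theorem, followed by comments on its hypotheses and on the number of iterations. Section IV, which is independent of it, treats two companion theorems of [2].

## II. The Blurring Process

DEFINITION 1. *A* kernel *is a function $K(x)=k(\|x\|^2)$ whose* profile *$k$ is nonnegative, nonincreasing, piecewise continuous, and integrable on $[0,\infty)$. We assume $k(0)>0$, so that (1) is defined at every data point.* □

DEFINITION 2. *A* blurring process *is a sequence $S_0,S_1,\dots$ of nonempty finite sets, each carrying positive weights, such that*

$$S_{j+1}\subseteq m(S_j), \tag{2}$$

*where $m$ is computed from $S_j$ and its weights. The process* halts *at $S_j$ if $m(s)=s$ for all $s\in S_j$. The weights are* fixed *if each point carries its weight along and the weights of merging points are added.* □

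Equality in (2) gives the exact process. Inclusion also allows close points to be merged into one of them, which is how [2, Remark 3] keeps the data separated.

## III. Termination

### A. Blurring With Truncated Kernels

THEOREM 1. *Suppose there are constants $\delta,\kappa,W>0$ such that, at every iteration of a blurring process,*

1) *distinct data points are at least $\delta$ apart;*
2) *for every $x$, either $K(x)=0$ or $K(x)\ge\kappa K(0)$;*
3) *$w(s)\ge W\sum_{t\in S}w(t)$ for every data point $s$.*

*Then the process halts after finitely many iterations. Their number is less than $N^{1+\rho^2/c}$, where $N=|S_0|$, $\rho=\max_{s\in S_0}\|s\|$, and $c=\kappa W\delta^2/2$.*

Conditions 1 and 2 are the hypotheses of [2, Theorem 4]. Condition 3 holds automatically for fixed weights, and $W$ is the constant that appears in [2, Lemma 2].

PROOF. Let $S$ be the current data. Call distinct points $s,t\in S$ *neighbors* if $K(t-s)>0$. This relation is symmetric. Let $A$ be the set of points that have a neighbor. Points outside $A$ do not move, so it suffices to show that $A$ is empty at some iteration. Suppose that $A$ is not empty. Then $2\le|A|\le N$. Put $R=\max_{s\in A}\|s\|$.

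Take $s\in A$ and a neighbor $s'$ of $s$. By (1) and symmetry, $m(s)=\sum_{t\in A}p_t\,t$ is a convex combination of points of $A$. Since $K\le K(0)$, conditions 2 and 3 give $p_s,p_{s'}\ge\kappa W$. The variance identity and the inequality $\|a\|^2+\|b\|^2\ge\|a-b\|^2/2$ yield

$$
\begin{aligned}
R^2-\|m(s)\|^2&\ge\sum_{t\in A}p_t\|t\|^2-\|m(s)\|^2=\sum_{t\in A}p_t\|t-m(s)\|^2\\
&\ge\kappa W\left(\|s-m(s)\|^2+\|s'-m(s)\|^2\right)\ge\frac{\kappa W\delta^2}{2}=c.
\end{aligned}\tag{3}
$$

Now let $\phi(x)=N^{\|x\|^2/c}\ge1$. Then

$$\sum_{s\in A}\phi(m(s))\le N\cdot N^{(R^2-c)/c}=N^{R^2/c}\le\sum_{s\in A}\phi(s)-1. \tag{4}$$

The first inequality follows from (3). The last holds because one point of $A$ has norm $R$ and another contributes at least $1$.

The points outside $A$ stay in place, and merging only deletes terms. Hence the positive number $\sum_{s\in S}\phi(s)$ falls by at least $1$ in every iteration with $A\neq\emptyset$. Its initial value is at most $N^{1+\rho^2/c}$. □

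### B. The Hypotheses

Condition 3 covers the adaptive weights $w(s)=1/\sum_{t\in S}K(t-s)$ used in [2]. They lie between $1/(NK(0))$ and $1/K(0)$, so $W=1/N^2$ will do. For arbitrarily re-evaluated weights the condition cannot be dropped. The following is a variant of an example of Chen [3].

EXAMPLE 1. Let $K$ be the characteristic function of the closed unit ball, and let $a_j=1/2+2^{-j-1}$. Give the points of $S_j=\{-a_j,0,a_j\}$ the weights $1$, $a_j/a_{j+1}-1$, and $1$. The outer points are not neighbors, so $m(S_j)=S_{j+1}$. Conditions 1 and 2 hold, but the process never halts. □

REMARK 1. The proof tolerates round-off. Suppose that points outside $A$ are left untouched, and that the other means are computed with error at most $\varepsilon$, where $\varepsilon(2\rho+\varepsilon)\le c/2$. Suppose also that conditions 1–3 hold for the computed data. If $R\le\rho$, then by (3) each computed mean has squared norm at most $R^2-c/2$. The data therefore stay in the ball of radius $\rho$, and the proof goes through with $c/2$ in place of $c$. □

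### C. The Number of Iterations

The next example shows why the proof uses a sum over all points instead of a radius. The configuration is a translate of one in [9].

EXAMPLE 2. Take the kernel of Example 1, fixed unit weights, and

$$S_0=\{(-\tfrac12,-\tfrac13),\ (\tfrac12,-\tfrac13),\ (0,\tfrac23)\}.$$

In the first iteration the third point has no neighbor, and the other two meet at $(0,-\frac13)$. They are now within reach of the third point, and in the second iteration all three meet at the origin. The radius of the data takes the values $\frac23,\frac23,0$, so it pauses before it falls. The number $R$ even rises, from $\sqrt{13}/6$ to $\frac23$. □

REMARK 2. The proof in [2] ends with a polynomial iteration count that is not part of the statement of the theorem. For $n\ge2$ that count is at least $4(n-1)\rho^2/(\kappa W\delta^2)$. Its derivation assumes that the radius falls in every iteration until it is final, which Example 2 contradicts. We do not claim that count in general.

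Suppose, however, that a point without neighbors never acquires one. Then (3) shows that $R^2$ falls by at least $c$ in every iteration. The process halts within $\rho^2/c=2\rho^2/(\kappa W\delta^2)$ iterations, which for $n\ge 2$ is at most half of the count in [2]. □

## IV. Two Companion Theorems

### A. Blurring With Broad Kernels

Write $d(S)$ for the diameter of $S$. The following is [2, Theorem 3], with the factor $1-\kappa/4$ improved to $1-\kappa$. The argument is Doeblin's classical minorization for Markov chains (see [13]).

THEOREM 2. *If $k(d(S_0)^2)\ge\kappa k(0)$ with $0<\kappa\le1$, then $d(S_{j+1})\le(1-\kappa)\,d(S_j)$ for all $j$, whatever the weights.*

PROOF. By induction, the current data $S$ satisfy $d(S)\le d(S_0)$. Let $\pi_t=w(t)/\sum_{u\in S}w(u)$. For every $s\in S$, the coefficient of $t$ in $m(s)$ is at least $\kappa\pi_t$. Thus

$$m(s)=\kappa\sum_{t\in S}\pi_t\,t+(1-\kappa)y_s$$

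for some $y_s$ in the convex hull of $S$. The first term does not depend on $s$, so

$$\|m(s)-m(s')\|=(1-\kappa)\|y_s-y_{s'}\|\le(1-\kappa)\,d(S).\qquad\square$$

### B. Shadow of a Kernel

We first make explicit the regularity that is needed to speak of gradients. Let $K$ and $H$ be kernels with profiles $k$ and $h$, where $k$ is not identically zero on $(0,\infty)$. Suppose that $k$ is continuous and $h$ is continuously differentiable on a set $U$, obtained from $(0,\infty)$ by deleting a locally finite set of points.

DEFINITION 3. *Let $q(x)=\sum_{s\in S}H(s-x)w(s)$. The kernel $H$ is a* shadow *of $K$ if, for all weighted data, $\nabla q(x)$ is a positive multiple of $m(x)-x$ whenever $m(x)$ is defined and all $\|s-x\|^2$ lie in $U$.* □

The next result is [2, Theorem 1]. Sufficiency is Cheng's computation. For necessity, which [2] asserts without details, we test on two points.

THEOREM 3. *Under these assumptions, $H$ is a shadow of $K$ if and only if*

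$$h(r)=f(r)+\gamma\int_r^\infty k(t)\,dt,\qquad r\in U, \tag{5}$$

*for a constant $\gamma>0$ and a function $f$ that is constant on each interval of $U$.*

PROOF. Let $g=-h'\ge0$. Then (5) says that $g=\gamma k$ on $U$. The vectors $m(x)-x$ and $\nabla q(x)$ are positive multiples of

$$\sum_{s\in S}k(\|s-x\|^2)w(s)(s-x)\quad\text{and}\quad\sum_{s\in S}g(\|s-x\|^2)w(s)(s-x), \tag{6}$$

respectively. This proves sufficiency.

For necessity, fix a unit vector $e$ and a number $a>0$ with $a^2\in U$ and $k(a^2)>0$. Given $b>0$ with $b^2\in U$, take $x=0$ and $S=\{ae,-be\}$, with weights $u/a$ and $v/b$. By (6), the numbers

$$uk(a^2)-vk(b^2)\quad\text{and}\quad ug(a^2)-vg(b^2)$$

have the same sign for all $u,v>0$. Taking $u$ large gives $g(a^2)>0$. Varying $u/v$ then gives $g(b^2)/g(a^2)=k(b^2)/k(a^2)$. Hence $g=\gamma k$ on $U$, with $\gamma=g(a^2)/k(a^2)$. □

## V. Concluding Remarks

The difficulty in the termination theorem is that a point at rest may be disturbed later, and may then pull other points outward. The sum in (4) deals with this directly, because the inward step of the outermost point having a neighbor pays for every outward step in the same iteration.

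The proof of Theorem 1 uses only the symmetry of the neighbor relation, the lower bound on the nonzero coefficients, and the separation of the data. It therefore holds in any real inner product space. It also holds when the kernel changes between iterations, as long as one $\kappa$ serves throughout.

The iteration bound is the price of this brevity. For the flat kernel and equal weights, the energy method gives a polynomial bound without any separation hypothesis [9]. Whether the count stated in [2] holds under the hypotheses of Theorem 1 is not settled here.

## References

[1] K. Fukunaga and L.D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Information Theory*, vol. 21, pp. 32-40, 1975.

[2] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, pp. 790-799, 1995.

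[3] T.-L. Chen, "On the convergence and consistency of the blurring mean-shift process," *Annals of the Institute of Statistical Mathematics*, vol. 67, pp. 157-176, 2015; arXiv:1305.1040.

[4] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automatic Control*, vol. 50, pp. 169-182, 2005.

[5] J. Lorenz, "A stabilization theorem for dynamics of continuous opinions," *Physica A*, vol. 355, pp. 217-223, 2005.

[6] J.M. Hendrickx and J.N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, pp. 214-218, 2013; extended version, arXiv:1102.2361.

[7] B. Chazelle, "A sharp bound on the *s*-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[8] M. Roozbehani, A. Megretski, and E. Frazzoli, "Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms," *Proc. IEEE Conf. Decision and Control*, pp. 2252-2257, 2008.

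[9] A. Bhattacharyya, M. Braverman, B. Chazelle, and H.L. Nguyen, "On the convergence of the Hegselmann-Krause system," arXiv:1211.1909, 2012.

[10] R. Yamasaki and T. Tanaka, "Convergence analysis of blurring mean shift," arXiv:2402.15146, 2024.

[11] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[12] N. Dershowitz and Z. Manna, "Proving termination with multiset orderings," *Comm. ACM*, vol. 22, pp. 465-476, 1979.

[13] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. New York: Springer-Verlag, 1981.
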